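# Proximal Alternating Direction Network Revisited: A One-Curve Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2018) introduced PADNet, an unrolled deep model whose main guarantee is convergence to a critical point of a nonconvex, nonsmooth, semi-algebraic energy. Their proof, like the standard proofs of such results, relies on the Kurdyka–Łojasiewicz (KL) inequality and the convergence theory built on it. We give a short proof that needs neither. A scalar slack variable turns each iteration into an interval of energy levels, and one integration bounds the total length of the iterates by a multiple of the length of a bounded semi-algebraic curve. The only geometric inputs are the Tarski–Seidenberg theorem and the monotonicity theorem in one variable. We read the hypotheses as the original proof uses them, and show by examples that the statement is false if they are read literally.

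## Introduction

Deep unrolling turns the iterations of an optimization method into the layers of a network (Gregor and LeCun 2010). Once these layers are trained, the convergence theory of the method need not apply. The proximal alternating direction network (PADNet) of Liu et al. (2018) addresses this difficulty for the problem

$$\min_{x\in\mathbb R^n}\ \mathcal F(x):=f(x)+r(x), \tag{1}$$

where $f$ is a smooth fidelity and $r$ is a possibly nonsmooth prior. Their main theorem states that, under a relative error condition, the iterates are bounded and their cluster points are critical. If $\mathcal F$ is semi-algebraic, the whole sequence converges.

The last assertion is the difficult one. Liu et al. obtain it by invoking the nonsmooth KL inequality (see Bolte et al. 2007) and the analysis of Attouch et al. (2010). General versions of that analysis are due to Attouch, Bolte, and Svaiter (2013) and Bolte, Sabach, and Teboulle (2014). The simplest complete treatment we know is that of Lewis and Tian (2023). It constructs a concave desingularizing function on a manifold, passes to nonsmooth functions by stratification, makes the inequality uniform near the cluster set, and then solves a recursion between consecutive step lengths.

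We replace this chain with a direct comparison between the iterates and one curve. The resulting proof has three features.

**Elementary Inputs:** It uses two textbook facts about semi-algebraic sets. It cites no Łojasiewicz-type inequality, stratification, subdifferential calculus or abstract convergence theorem.

**One Global Estimate:** Each step is bounded by its own piece of the curve. Nothing is localized near a limit, and no step is compared with its predecessor.

**Same Generality:** All conclusions of the original theorem are obtained, with no convexity or Lipschitz assumption. The printed hypotheses do need to be read in the sense of the original proof, which we make explicit in Remark 1.

The curve is a *talweg*: at each energy level it passes through a point that is as nearly stationary as possible. This idea comes from the study of continuous trajectories (Kurdyka 1998; Bolte et al. 2010; D'Acunto and Kurdyka 2021), and it also underlies the KL inequality. Our contribution is the slack variable that lets it act directly on a discrete sequence.

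## Proximal Alternating Direction Network

We recall the model of Liu et al. Given parameters $\mu^k,\rho^k,\alpha^k>0$, put $f^k(x):=f(x)+\frac{\mu^k}{2}\|x-x^k\|^2$.

**Alternating Directions with a Built-in Network:** The auxiliary variables are updated by

$$\begin{aligned}
u^{k+1}&\in\arg\min_u\ f^k(u)+\tfrac{\rho^k}{2}\|u-v^k+\lambda^k\|^2,\\
v^{k+1}&=\mathcal N_{\alpha^k}(u^{k+1}+\lambda^k),\\
\lambda^{k+1}&=\lambda^k+u^{k+1}-v^{k+1},
\end{aligned}\tag{2}$$

where $\mathcal N_{\alpha^k}$ is a residual network whose weights may depend on $k$.

**Error Correction:** Write $\operatorname{prox}_r(p):=\arg\min_y\{r(y)+\frac12\|y-p\|^2\}$. The explicit model (EPADNet) takes

$$x^{k+1}\in\operatorname{prox}_r\big(v^{k+1}-\nabla f^k(v^{k+1})\big). \tag{3}$$

The implicit model (IPADNet) takes $x^{k+1}=v^{k+1}$. We consider infinite runs throughout and write $d_k:=\|x^{k+1}-x^k\|$.

## Convergence Guarantee from One Curve

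### Convergence Analysis of PADNet

**Definition 1.** Let $\mathcal F:\mathbb R^n\to(-\infty,+\infty]$.

- It is *proper* if it is finite somewhere, and *lower semi-continuous* if its sublevel sets are closed.
- It is *coercive* if it is bounded below and its sublevel sets are bounded.
- A set is *semi-algebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. A function is semi-algebraic if its graph, taken where its values are finite, is semi-algebraic.
- A point $x$ is *critical* if $0\in\partial\mathcal F(x)$, where $\partial$ is the limiting subdifferential. In particular, $x$ is critical if $\mathcal F(x)$ is finite and $\mathcal F(x)\le\mathcal F(y)+o(\|y-x\|)$ as $y\to x$.

The error of iteration $k$ is a vector $e^{k+1}\in\nabla f^k(x^{k+1})+\partial r(x^{k+1})$. Liu et al. denote it by $\mathcal E^k(x^{k+1})$.

**Condition 1 (Error Condition).** There is $C>0$ with $2C<\inf_k\mu^k\le\sup_k\mu^k<\infty$ such that, for all $k$,

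$$\|e^{k+1}\|\le C d_k, \tag{4}$$

where the error is understood in the sense that

$$x^{k+1}\in\arg\min_y\ f^k(y)+r(y)-\langle e^{k+1},y\rangle. \tag{5}$$

**Remark 1.** These are the hypotheses under which the original proof operates. Liu et al. print (4) as the condition, and their proof begins by treating (5) as an equivalent description of the error. The equivalence holds when $f^k+r$ is convex, but not in general. They also print $2C<\mu^k<\infty$ and then use both bounds uniformly in $k$. The counterexamples below show that the theorem fails if any one of these three conventions is dropped.

**Theorem 1 (Critical-Point Convergence; Liu et al. 2018, Theorem 1).** *Suppose that $f$ is continuously differentiable, $r$ is proper and lower semi-continuous, and $\mathcal F$ is coercive. Under Condition 1, the EPADNet sequence $\{x^k\}$ is bounded and all its cluster points are critical. If $\mathcal F$ is also semi-algebraic, then $\sum_k d_k<\infty$ and the whole sequence converges to a critical point.*

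The proofs are in the supplemental material. The idea is that step $k$ lowers the energy by at least $ad_k^2$, for a fixed $a>0$. As $s$ runs from $0$ to $d_k$, the value $\mathcal F(x^{k+1})+as^2$ sweeps an interval of length $ad_k^2$, and these intervals are disjoint. During the sweep, the function $\mathcal F(x)+as^2$ has slope $O(d_k)$. Its talweg therefore has slope $O(d_k)$ at the same levels, and must travel a distance at least proportional to $d_k$ to cross them. A bounded semi-algebraic curve has finite length, so $\sum_k d_k$ is finite.

**Remark 2.** The curve depends only on $\mathcal F$, the constants in Condition 1 and an upper bound for $\mathcal F(x^0)$. Hence a single length bound serves all admissible networks.

For completeness we also include the companion result on the implicit model.

**Condition 2 (Architecture Condition).** We have $\rho^{k+1}=\gamma\rho^k$ with $\gamma>1$, and $\alpha^k=(\rho^k)^{-1/2}$. There is a constant $C_{\mathcal N}$ such that $\|\mathcal N_{\alpha^k}(v)-v\|\le C_{\mathcal N}\alpha^k$ for all $v$ and $k$.

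**Theorem 2 (Fixed-Point Convergence; Liu et al. 2018, Theorem 2).** *If $f$ is continuously differentiable with bounded gradient and Condition 2 holds, then the IPADNet sequence $(u^k,v^k,\lambda^k)$ converges.*

### Convergence with the Implementable Error

In computations, Liu et al. test (4) with the vector

$$e^{k+1}=(\mu^k-1)(x^{k+1}-v^{k+1})+\nabla f(x^{k+1})-\nabla f(v^{k+1}), \tag{6}$$

which need not satisfy (5). A small variation of our argument covers this case, provided that for some $a>0$ and all $k$,

$$\mathcal F(x^{k+1})+a d_k^2\le\mathcal F(x^k). \tag{7}$$

**Theorem 3 (Convergence without Global Minimality).** *The conclusions of Theorem 1 remain true if Condition 1 is replaced by (4), (6), (7) and $\sup_k\mu^k<\infty$. If $f$ is convex and $\inf_k\mu^k>C+\frac12$, then (7) follows from (4) and (6).*

The convex case includes least-squares fidelities with nonconvex $\ell_p$ priors. Theorem 3 is not used in the proof of Theorem 1.

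### Discussions

The first two steps of our proof, which give descent and criticality, are standard for proximal methods. The third is the talweg argument, and the closest version we know is Theorem 4.4 of Daniilidis and Drusvyatskiy (2017) on sweeping processes. Talwegs have also been related to discrete sequences, for convex gradient methods by Bolte et al. (2010) and for catching-up sequences by Daniilidis and Tapia-García (2021). Josz (2023) obtains uniform length bounds for the gradient method through the KL inequality.

The obstacle to using a talweg directly is that an iterate certifies a small slope at only one energy level, whereas integration needs an interval of levels. The KL approach bridges this gap by concavity of the desingularizing function, which brings in the localization and the recursion. The slack $as^2$ supplies the interval at once. Adding a quadratic term to the energy is itself familiar (for example, Ochs et al. 2014), but there the KL inequality is then applied to the enlarged function. We have not seen it used to fill the levels between iterates.

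## Counterexamples

The following examples show that the printed statement needs each convention of Remark 1. In all of them $n=1$, the energy is coercive and semi-algebraic, (4) holds, and $2C<\mu^k<\infty$ for every $k$. Any prescribed sequence $\{v^k\}$ can occur in (2), because a residual block with one affine unit can output any constant.

**Without (5):** Take $f(x)=x^4/4-3x^2/2$, $r=0$, $\mu^k=1$, $C=1/4$ and $x^k=v^k=(-1)^k$. Since $f'(\pm1)=\mp2$, we have $\nabla f^k(v^{k+1})=0$. Thus (3) holds and $e^{k+1}=0$, but the iterates alternate between two noncritical points.

**Without a Uniform Lower Bound:** Take $f(x)=-x^2$, let $r$ be the indicator of $[-2,2]$, and let $C=1$. Let $p_k>0$ increase strictly to $1$, and put

$$x^k=(-1)^kp_k,\qquad \mu^k=1+\frac{2p_{k+1}}{p_k+p_{k+1}}\in(2,3).$$

Then (3) holds with $v^{k+1}=(x^{k+1}-\mu^kx^k)/(3-\mu^k)$, and $e^{k+1}=x^{k+1}-x^k$. The subproblem is convex, so (5) holds. The cluster points $\pm1$ are not critical.

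**Without a Uniform Upper Bound:** Take $f(x)=x^2/2$, $r=0$, $C=1$, $\mu^k=(k+1)(k+3)$ and $x^k=v^k=(k+2)/(k+1)$. Then (3) and (5) hold with $e^{k+1}=0$, but the limit $1$ is not critical. Stalling of this kind is well known (for example, Daniilidis et al. 2012, Example 4.18).

## Conclusions

Global convergence of EPADNet follows from the finite length of one semi-algebraic curve. A slack variable assigns a separate piece of this curve to each iteration, and so replaces the KL analysis with a single integration.

## Supplemental Material

### Preliminaries

Theorem 1 uses the following two classical facts.

**Fact 1 (Tarski–Seidenberg;** Bochnak, Coste, and Roy 1998, Section 2.2**).** A set defined from semi-algebraic sets by finitely many Boolean operations and quantifiers over real variables is semi-algebraic.

**Fact 2 (Monotonicity;** van den Dries and Miller 1996, 4.1**).** Let $T\subset\mathbb R$ and let $g:T\to\mathbb R$ be semi-algebraic. Apart from finitely many points, $T$ is a finite union of open intervals on each of which $g$ is $C^1$ and monotone. In particular, $\int_T|g'|<\infty$ if $g$ is bounded.

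### Proof of Theorem 1

*Step 1: two inequalities.* Put $a:=\frac12\inf_k\mu^k-C>0$ and $b:=\sup_k\mu^k+C$. Expanding the square in (5) gives, for all $y$,

$$\mathcal F(x^{k+1})\le\mathcal F(y)+\big\langle\mu^k(x^{k+1}-x^k)-e^{k+1},\,y-x^{k+1}\big\rangle+\tfrac{\mu^k}{2}\|y-x^{k+1}\|^2. \tag{8}$$

Taking $y=x^k$ and using (4) gives the descent inequality (7). For $d\ge0$, call a point $z$ *$d$-stationary* if

$$\mathcal F(z)\le\mathcal F(y)+b\,\|y-z\|\,\big(d+\|y-z\|\big)\quad\text{for all }y. \tag{9}$$

By (8) and (4), $x^{k+1}$ is $d_k$-stationary. Since $\mathcal F$ is proper, (9) forces $\mathcal F(z)<\infty$. Discarding the first iterate if necessary, we may fix a finite $c\ge\mathcal F(x^0)$.

*Step 2: cluster points.* By (7) and coercivity, $\{x^k\}$ is bounded and $d_k\to0$. By lower semi-continuity, the set of pairs $(z,d)$ satisfying (9) is closed. Every cluster point is therefore $0$-stationary, and hence critical.

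*Step 3: the curve.* Now let $\mathcal F$ be semi-algebraic. Let $S$ be the set of all $(t,d,s,z)$ such that

$$z\text{ is }d\text{-stationary},\qquad 0\le s\le d,\qquad t=\mathcal F(z)+as^2,\qquad \mathcal F(z)+ad^2\le c.$$

This set is semi-algebraic by Fact 1 and bounded by coercivity. It is also closed, because $\mathcal F(z)$ is continuous on the closed set of Step 2. Indeed, if a sequence of pairs in that set converges and its points $z_j$ tend to $z$, then (9) for $z_j$ with $y=z$ gives $\limsup_j\mathcal F(z_j)\le\mathcal F(z)$.

Let $T$ be the projection of $S$ to the $t$-axis. For $t\in T$, let $(d(t),s(t),z(t))$ be the lexicographically smallest point of the compact fiber over $t$. In particular, $d(t)$ is the least value of $d$ in that fiber. This map is bounded, and it is semi-algebraic by Fact 1. By Fact 2 it is differentiable at all but finitely many $t$, and

$$\ell(t):=b\|z'(t)\|+2a|s'(t)|$$

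is integrable on $T$. At a point $t$ of differentiability, apply (9) to $z(t)$ with $y=z(\tau)$:

$$t-\tau\le b\,\|z(\tau)-z(t)\|\,\big(d(t)+\|z(\tau)-z(t)\|\big)+a\big(s(t)^2-s(\tau)^2\big).$$

Divide by $t-\tau>0$ and let $\tau\uparrow t$. Since $0\le s(t)\le d(t)$, we obtain

$$1\le d(t)\,\ell(t). \tag{10}$$

*Step 4: summation.* By (7), the open intervals

$$I_k:=\big(\mathcal F(x^{k+1}),\ \mathcal F(x^{k+1})+ad_k^2\big)$$

are pairwise disjoint. Each $t\in I_k$ equals $\mathcal F(x^{k+1})+as^2$ for some $s\in(0,d_k)$. Then $(t,d_k,s,x^{k+1})\in S$, so $t\in T$ and $d(t)\le d_k$. Integrating (10) over $I_k$ gives $ad_k^2\le d_k\int_{I_k}\ell$. Hence

$$a\sum_k d_k\le\sum_k\int_{I_k}\ell\le\int_T\ell<\infty.$$

Thus $\{x^k\}$ converges, and its limit is critical by Step 2. ∎

### Proof of Theorem 2

This is the geometric-series argument of Liu et al., used earlier for bounded denoisers by Chan, Wang, and Elgendy (2017). Let $\|\nabla f\|\le M$. By (2) and Condition 2, $\|\lambda^{k+1}\|\le C_{\mathcal N}\alpha^k$. For $k\ge1$ we have $x^k=v^k$, so optimality of $u^{k+1}$ gives

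$$(\mu^k+\rho^k)(u^{k+1}-v^k)=-\nabla f(u^{k+1})-\rho^k\lambda^k.$$

Hence $\|u^{k+1}-v^k\|\le M/\rho^k+\|\lambda^k\|$. Also $v^{k+1}-u^{k+1}=\lambda^k-\lambda^{k+1}$. The increments of the sequence $v^1,u^2,v^2,u^3,\dots$ are thus bounded by the terms of a convergent geometric series. So $u^k$ and $v^k$ have a common limit, and $\lambda^k\to0$. ∎

### Proof of Theorem 3

Here we use two further standard facts (van den Dries 1998, Chapters 3 and 6). First, a semi-algebraic family of nonempty sets has a semi-algebraic selection. Second, if $g$ in Fact 2 depends semi-algebraically on a parameter, the number of intervals can be bounded independently of that parameter.

Put $g^{k+1}:=v^{k+1}-\nabla f^k(v^{k+1})-x^{k+1}$. By (3), for all $y$,

$$r(x^{k+1})\le r(y)-\langle g^{k+1},y-x^{k+1}\rangle+\tfrac12\|y-x^{k+1}\|^2. \tag{11}$$

By (6),

$$g^{k+1}+\nabla f(x^{k+1})=e^{k+1}-\mu^k(x^{k+1}-x^k), \tag{12}$$

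and by (4) this vector has norm at most $bd_k$, where $b:=\sup_k\mu^k+C$.

If $f$ is convex, add $f(x^{k+1})\le f(x^k)+\langle\nabla f(x^{k+1}),x^{k+1}-x^k\rangle$ to (11) with $y=x^k$. By (12) and (4), this gives (7) with $a=\inf_k\mu^k-C-\frac12$, proving the last assertion.

Now assume (7). By (11), $\mathcal F(x^1)$ is finite, so as before the sequence is bounded and $d_k\to0$. Along a subsequence with $x^{k+1}\to x^*$, (12) gives $g^{k+1}\to-\nabla f(x^*)$. Passing to the limit in (11) and adding the first-order expansion of $f$ at $x^*$ shows that $x^*$ is critical.

For semi-algebraic $\mathcal F$, define $S$ as in Step 3, with (9) replaced by

$$\mathcal F(z)\le\mathcal F(y)+bd\,\|y-z\|+o(\|y-z\|)\quad\text{as }y\to z.$$

The pair $(x^{k+1},d_k)$ has this property by (11) and (12). The property can be written with quantifiers, so $S$ is again bounded and semi-algebraic, though it may not be closed.

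For $t\in T$ and $\varepsilon>0$, select a point of the fiber whose $d$-coordinate is within $\varepsilon$ of its infimum, semi-algebraically in $(t,\varepsilon)$. The coordinates of these curves are uniformly bounded and have a uniformly bounded number of monotone pieces. Hence the corresponding functions $\ell_\varepsilon$ satisfy $\int_T\ell_\varepsilon\le L$ for some $L$ independent of $\varepsilon$.

The same differentiation gives (10), so $1\le(d_k+\varepsilon)\ell_\varepsilon$ at all but finitely many points of $I_k$. Integrating and summing yields

$$\sum_k\frac{a\,d_k^2}{d_k+\varepsilon}\le L.$$

Letting $\varepsilon\downarrow0$ gives $a\sum_kd_k\le L$. ∎
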